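# Empirical likelihood regions for spatial error models: infinite volume, the threshold $2\sqrt3$, and the numbering of the units

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical likelihood confidence region for a linear model with spatial errors has asymptotically correct coverage. We ask whether it shrinks to the true parameter. On a grid, with an intercept, it has infinite volume with probability tending to one once the critical value exceeds $2\sqrt3$, and this constant is sharp. The corresponding threshold is found for connected maps of bounded degree. Below it, or without an intercept, and under a spectral condition, the region is consistent if and only if most neighbouring units have nearby numbers and equal degrees. Deleting a boundary strip slightly wider than $1/n$ always restores a diameter of order $n^{-1/2}$.

## 1. Introduction

Regression data collected on $n$ spatial units are often described by the spatial error model

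$$Y=X\beta_0+u,\qquad u=\rho_0Wu+\varepsilon. \tag{1}$$

Here $X$ is a non-random $n\times k$ matrix, $W$ is a row-standardized contiguity matrix, $|\rho_0|<1$, and the innovations are independent with mean $0$ and variance $\sigma_0^2$.

Qin (2018) constructed an empirical likelihood (EL) confidence region, in the sense of Owen (1990), for $\theta_0=(\beta_0^\top,\rho_0,\sigma_0^2)^\top$. He split the quadratic score for $\rho$ into martingale differences, following Kelejian and Prucha (2001), and obtained a chi-squared limit at $\theta_0$. Jin and Lee (2019) used the same device to develop generalized EL estimators and tests. These results concern the statistic near the true value, or estimation over a compact set. They do not say what else the region contains. Moreover, the martingale requires a numbering of the units, which a map does not supply. The numbering has no effect on the chi-squared limit, but we show that it can decide whether the region is consistent.

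The boundary $\rho=1$ is known to cause other difficulties. Martellosio (2010) and Preinerstorfer and Pötscher (2017) study tests whose power vanishes when the *true* parameter approaches it with $n$ fixed. Martellosio and Hillier (2020) show that an intercept keeps the adjusted Gaussian log-likelihood bounded there, although the ordinary one tends to $-\infty$. Dufour (1997) shows that valid confidence sets for nearly unidentified parameters must be unbounded with positive probability. In our setting $\theta_0$ is fixed and well identified, and yet the probability of an unbounded region can tend to one. We know of no earlier result on this phenomenon or on its dependence on the numbering.

The idea is as follows. As the *hypothesized* $\rho$ tends to $1$, the score diverges, but its martingale differences can diverge at the same rate. After rescaling, they become products of residuals with their partial sums. Since EL is scale invariant, it rejects such $\rho$ only if these partial sums are small. An intercept lets them drift, and a poor numbering lets them fluctuate.

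Section 2 states the results, Section 3 works out examples, and Section 4 contains the proofs.

## 2. Main Results

Put $A_\rho=I-\rho W$ and $G_\rho=WA_\rho^{-1}$. For $\theta\in\Theta=\mathbb R^k\times(-1,1)\times(0,\infty)$ let $r=A_\rho(Y-X\beta)$. For a matrix $M=(m_{ij})$ define the vector $\zeta(M)$ by

$$\zeta_i(M)=m_{ii}(r_i^2-\sigma^2)+r_i\sum_{j<i}(m_{ij}+m_{ji})r_j .$$

Let $b_i^\top$ be the $i$-th row of $A_\rho X$, and let $\omega_i(\theta)=(r_ib_i^\top,\ \zeta_i(G_\rho),\ r_i^2-\sigma^2)^\top$. The EL statistic and the region with fixed critical value $z>0$ are

$$\ell_n(\theta)=\inf\Big\{-2\sum_i\log(np_i):\ p_i>0,\ \sum_ip_i=1,\ \sum_ip_i\omega_i(\theta)=0\Big\},$$

$$\mathcal C_n(z)=\{\theta\in\Theta:\ \ell_n(\theta)\le z\}.$$

Qin (2018) prints the score for $\beta$ with $A_\rho^\top X$ in place of $A_\rho X$. We use the form obtained by differentiating the likelihood. The two agree when $W$ is symmetric.

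We use the following assumptions.

**A1.** The $\varepsilon_i$ are i.i.d. with mean $0$, variance $\sigma_0^2>0$, a finite fourth moment and a density. Their law and $\theta_0$ do not depend on $n$.

**A2.** The neighbour relation $i\sim j$ defines a connected undirected graph without loops, with degrees $d_i\le\Delta$ for a fixed $\Delta$. The weights are $w_{ij}=1/d_i$ if $i\sim j$, and $0$ otherwise.

**A3.** Either $X=(\mathbf 1,Z)$, where $Z$ may be empty, or $X=Z$. The entries of $Z$ are uniformly bounded, and:

(i) the eigenvalues of $n^{-1}(\mathbf 1,A_\rho Z)^\top(\mathbf 1,A_\rho Z)$ are bounded away from $0$, uniformly in $|\rho|\le1$ and large $n$;

(ii) the rows $\tilde z_j$ of $(I-W)Z$ satisfy $\max_i\{\|\sum_{j\le i}\tilde z_j\|+\|\sum_{j\le i}d_j\tilde z_j\|\}=o(n)$.

**A4.** The eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ of $W$ satisfy $(1-\lambda_2)\sum_{j\ge2}(1-\lambda_j)^{-1}\to\infty$. Either the graphs are bipartite or $n(1+\lambda_n)\to\infty$.

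**Remark 1.** The density is used only for the assertion about volume. A3 holds almost surely if the rows of $Z$ are bounded and i.i.d. with nonsingular covariance. It excludes spatially smooth trends. A4 is needed only in Theorem 2(iii), and holds for grids and expanders.

Two deterministic quantities govern the region. The first is

$$\kappa_n=\frac1{n^2}\sum_{i\sim j}|i-j|+\frac1n\,\#\{i\sim j:\ d_i\ne d_j\},$$

where the sum and the count run over edges. For the second, put

$$e=(I-W)u,\qquad s^2=\frac{E\|e\|^2}{n},\qquad v_i=\frac{Ee_i^2}{s^2},$$

$$\pi_i=\frac{d_i}{\sum_jd_j},\qquad \psi_i=\frac12\sum_{j<i}(\pi_i+\pi_j)-\frac12 .$$

Set $\tau_n=0$ if $X=Z$. If $X=(\mathbf 1,Z)$, set

$$\tau_n=\Big(\frac1n\sum_iv_i\psi_i^2\Big)^{1/2}-\frac1n\sum_iv_i\psi_i\ \ge0 .$$

Let $\mathcal E_n(z)$ be the event that *every $\rho$ sufficiently close to $1$ is the $\rho$-coordinate of a point of $\mathcal C_n(z)$ and, if there is an intercept, $\mathcal C_n(z)$ has infinite Lebesgue measure.* Suprema of distances over empty sets are taken to be zero.

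**Theorem 1.** *Suppose that A1, A2 and A3(i) hold. For every $z>0$ and every sequence $R_n\to\infty$,*

$$\sup\{\|\theta-\theta_0\|:\ \theta\in\mathcal C_n(z),\ |\rho|\le1-R_n/n\}=O_p(n^{-1/2}).$$

**Theorem 2.** *Suppose that A1 to A3 hold.*

*(i) If $\liminf z\tau_n>1$, then $P\{\mathcal E_n(z)\}\to1$.*

*(ii) If $\kappa_n\not\to0$, then $\limsup P\{\mathcal E_n(z)\}>0$ for every $z>0$.*

*(iii) If $\limsup z\tau_n<1$, $\kappa_n\to0$ and A4 holds, then $\sup_{\theta\in\mathcal C_n(z)}\|\theta-\theta_0\|=O_p(n^{-1/2})$.*

Thus, under A1 to A4, if $z\tau_n$ has a limit other than $1$, the region shrinks to $\theta_0$ in probability exactly when that limit is below $1$ and $\kappa_n\to0$. We do not settle the critical case in which $z\tau_n\to1$ and $\kappa_n\to0$.

Random numbering is a natural model for an order unrelated to geography.

**Theorem 3.** *Suppose that A1, A2 and A3(i) hold and that $\mathbf 1^\top(I-W)Z=o(n)$. Let the units be numbered uniformly at random, independently of the innovations.*

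*(i) With an intercept, $P\{\mathcal E_n(z)\}\to1$ for every $z>4$.*

*(ii) Without an intercept, if all but $o(n)$ units have the same degree, then*

$$P\{\mathcal E_n(z)\}\to P\Big\{\int_0^1B(x)^2dx>\frac1{4z}\Big\},$$

*where $B$ is a standard Brownian bridge.*

Theorem 1 supplies a remedy. Intersecting $\mathcal C_n(z)$ with $\{|\rho|\le1-(\log n)/n\}$ leaves the coverage at a fixed $\theta_0$ unchanged for large $n$. The resulting region has diameter $O_p(n^{-1/2})$ for every numbering.

## 3. Examples

The statements below are asymptotic calculations, not simulation results.

**Grids with an intercept.** Take an $m\times m$ grid with queen or rook contiguity, so that $n=m^2$. All but $o(n)$ units have the same degree. By the Neumann series for $A_{\rho_0}^{-1}$, $Ee_i^2$ approaches a common value as the distance from $i$ to the border grows. Hence $n^{-1}\sum|v_i-1|\to0$ and $\max_i|\psi_i-i/n+1/2|\to0$. For every numbering and every $\rho_0$,

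$$\tau_n\to\Big\{\int_0^1(x-\tfrac12)^2dx\Big\}^{1/2}=\frac1{2\sqrt3}.$$

The region therefore has infinite volume with probability tending to one whenever $z>2\sqrt3\approx3.46$. This includes every joint 95% region, for which $z\ge7.81$. It also includes the value $3.84$ used for a 95% profile set for $\rho$.

The constant is sharp. The explicit spectrum of the grid Laplacian, and comparison of Dirichlet forms, give $1-\lambda_j\asymp(j-1)/n$. The first expression in A4 thus has order $\log n$. The rook grid is bipartite. In the queen grid each edge lies in a triangle, which keeps $1+\lambda_n$ away from $0$. Row-by-row numbering has $\kappa_n=O(n^{-1/2})$, so it gives a root-$n$ consistent region for every $z<2\sqrt3$. With this numbering, the nominal 90% profile set for $\rho$ ($z=2.71$) shrinks to $\rho_0$, while the 95% set does not. The same conclusions hold on the queen torus, where $W$ is symmetric.

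**Grids without an intercept.** Row-by-row numbering gives a root-$n$ consistent region at every level. Now shuffle the same data, and take $k=1$ and $z=7.81$. By Theorem 3(ii) and the table of Anderson and Darling (1952), the 95% region reaches $\rho=1$ with limiting probability about $0.97$, whatever $\rho_0$ is.

**Maps with no good numbering.** If a fixed fraction of neighbouring pairs have unequal degrees, then $\kappa_n$ is bounded away from $0$ for every numbering. The same is true of expanders, because $\sum_{i\sim j}|i-j|$ is the sum over $l$ of the number of edges leaving $\{1,\dots,l\}$. In both cases the region is inconsistent at every level.

## 4. Proofs

Theorem 3(ii) uses the following result (Billingsley, 1968, Theorem 24.1). If $x_{n1},\dots,x_{nn}$ are exchangeable, and $\sum_ix_{ni}\to0$, $\sum_ix_{ni}^2\to1$ and $\max_i|x_{ni}|\to0$ in probability, then their partial sum process converges weakly to $B$.

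Throughout, $c$ and $C$ are positive constants independent of $n$. We write $\circ$ for the entrywise product, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Put $\iota=n^{-1/2}\mathbf 1$.

With $\Lambda=\operatorname{diag}(d_i)$, the matrix $\Lambda^{1/2}W\Lambda^{-1/2}$ is symmetric. Hence $W=\sum_j\lambda_j\Pi_j$ with rank-one spectral projections, $\Pi_1=\mathbf 1\pi^\top$, and

$$\Big\|\sum c_j\Pi_j\Big\|\le C\max|c_j|,\qquad\Big\|\sum c_j\Pi_j\Big\|_F^2\asymp\sum c_j^2 .$$

Also $\sum\lambda_j=0$ and $\sum\lambda_j^2\ge n/\Delta$. Put

$$\gamma_j=\frac{\lambda_j}{1-\rho\lambda_j},\qquad T=\sum_j\frac1{1-\rho\lambda_j}=n+\rho\operatorname{tr}G_\rho .$$

Then $G_\rho=\sum\gamma_j\Pi_j$, the $\gamma_j$ are nonincreasing in $j$, $\sum|\gamma_j|\le T$, and $T\ge n$ by Jensen's inequality.

By A1 and A2, for non-random $f$ and $M$,

$$E(f^\top u)^4\le C\|f\|^4,\qquad\operatorname{Var}(u^\top Mu)\le C\|M\|_F^2,\qquad\|u\|_\infty=O_p(n^{1/4}). \tag{2}$$

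Since $A_\rho$ has unit diagonal, $c\le E(A_\rho u)_i^2\le C$ for $|\rho|\le1$. So the $v_i$ and $s^2(\rho)=n^{-1}E\|A_\rho u\|^2$ lie in $[c,C]$. Note that $s=s(1)$.

Write the EL weights as $np_i=1+\xi_i$. Put $\Phi(\xi)=-2\sum\log(1+\xi_i)$ and

$$\Xi=\{\xi\in(-1,\infty)^n:\ \mathbf 1^\top\xi=0,\ \Phi(\xi)\le z\}.$$

**Lemma 1.** *The set $\Xi$ is compact and convex, and on it $\|\xi\|\le C$ and $1+\xi_i\ge c$. If $\|y\|=O_p(1)$ and $\|y\|_\infty=o_p(1)$, then*

$$\sup_{\xi\in\Xi}|\xi^\top y|\le\sqrt z\,\|y\|+o_p(1).$$

*If also $\mathbf 1^\top y=O_p(1)$, the centred vector $y^\circ=y-\bar y\mathbf 1$ satisfies $\|y^\circ-y\|=o_p(1)$ and $\Phi(y^\circ)=\|y\|^2+o_p(1)$.*

**Proof.** Let $\phi(x)=x-\log(1+x)\ge0$. On $\Xi$ we have $\sum\phi(\xi_i)\le z/2$. Each $\xi_i$ therefore lies in a fixed compact subset of $(-1,\infty)$, on which $x^2\le C\phi(x)$. This gives the first assertion.

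Next, $xx'\le\phi(x)+\phi(-x')$ for $x>-1$ and $x'<1$. Apply this to $x=\xi_i$ and $x'=\pm\sqrt z\,y_i/(\|y\|+\eta)$, with $\eta>0$ fixed. Summing and using $\phi(x)\sim x^2/2$ at $0$, we get $\sqrt z\,|\xi^\top y|/(\|y\|+\eta)\le z+o_p(1)$. Let $\eta\downarrow0$. The last assertion follows from the same expansion of $\phi$. ∎

We now eliminate $\beta$ and $\sigma^2$. Write

$$r=A_\rho u+n^{-1/2}A_\rho Z\delta+t\iota, \tag{3}$$

where $\delta$ is $\sqrt n$ times the $Z$-part of $\beta_0-\beta$. With an intercept $\beta_1$, let $t=\sqrt n(1-\rho)(\beta_{0,1}-\beta_1)$ and $Q_\rho=(\iota,n^{-1/2}A_\rho Z)$. Otherwise let $t=0$ and $Q_\rho=n^{-1/2}A_\rho Z$. The weighted equations for $\beta$ and $\sigma^2$ are

$$Q_\rho^\top\{(\mathbf 1+\xi)\circ r\}=0,\qquad\sigma^2=n^{-1}\sum_i(1+\xi_i)r_i^2. \tag{4}$$

By Lemma 1 and A3(i), $Q_\rho^\top\operatorname{diag}(\mathbf 1+\xi)Q_\rho\ge cI$. Hence (4) determines $(t,\delta,\sigma^2)$ as a continuous function of $(\xi,\rho)\in\Xi\times[-1,1]$. We substitute this solution unless stated otherwise. Apart from the requirement $\sigma^2>0$, the points of $\mathcal C_n(z)$ are then exactly those given by the zeros in $\Xi\times(-1,1)$ of

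$$F(\xi,\rho)=(\mathbf 1+\xi)^\top\zeta(G_\rho).$$

By the next lemma, that requirement holds for all $(\xi,\rho)$ with probability tending to one. All stochastic orders below are uniform in $\xi\in\Xi$ and in the stated range of $\rho$.

**Lemma 2.** *For $|\rho|\le1$, the quantities $t$, $\delta$ and $\iota^\top r$ are $O_p(1)$, and $\sigma^2=s^2(\rho)+O_p(n^{-1/2})$. For $|\rho|<1$,*

$$F=h(\rho)+\gamma_1t\,\iota^\top r+\xi^\top\zeta(G_\rho)+O_p(T/\sqrt n), \tag{5}$$

*where $h(\rho)=E\{(A_\rho u)^\top Wu\}-s^2(\rho)\operatorname{tr}G_\rho$.*

**Proof.** The vector $Q_\rho^\top A_\rho u$ is a polynomial in $\rho$ with $O_p(1)$ coefficients. Also

$$\|Q_\rho^\top(\xi\circ A_\rho u)\|\le Cn^{-1/2}\|\xi\|\,\|A_\rho u\|=O_p(1).$$

So (4) gives $t,\delta=O_p(1)$. It follows that $\|r-A_\rho u\|_\infty=O_p(n^{-1/2})$, $\iota^\top r=O_p(1)$ and $\|r\circ r\|=O_p(\sqrt n)$. Together with (2), this gives the expansion of $\sigma^2$.

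Finally, $\mathbf 1^\top\zeta(G_\rho)=r^\top G_\rho r-\sigma^2\operatorname{tr}G_\rho$ and $G_\rho r=Wu+n^{-1/2}WZ\delta+\gamma_1t\iota$. Thus

$$r^\top G_\rho r=(A_\rho u)^\top Wu+\gamma_1t\,\iota^\top r+O_p(\sqrt n),$$

and (2) yields (5). ∎

The next lemma is a quantitative population version of the single-peakedness of the Gaussian profile likelihood (compare Hillier and Martellosio, 2018).

**Lemma 3.** *For $|\rho|<1$, we have $\operatorname{sign}(\rho_0-\rho)\,h(\rho)\ge c|\rho-\rho_0|T$.*

**Proof.** The function $D(\rho)=(\det A_\rho)^{1/n}$ is a geometric mean of positive affine functions. It is concave, and $1-|\rho|\le D\le1$. In this proof write $s$ for $s(\rho)$. Differentiation gives

$$h=n(s/D)(sD'-s'D),\qquad h(\rho_0)=0,\qquad(sD'-s'D)'\le-s''D .$$

Since $s^2=\sigma_0^2n^{-1}\|I+(\rho_0-\rho)G_{\rho_0}\|_F^2$, we have

$$s''=\frac{\sigma_0^4}{ns^3}\big\|G_{\rho_0}-n^{-1}(\operatorname{tr}G_{\rho_0})I\big\|_F^2\ge\frac cn\sum_j\lambda_j^2\ge c .$$

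Here we used that $\lambda/(1-\rho_0\lambda)$ has derivative at least $1/4$ on $[-1,1]$. Integrating from $\rho_0$ gives the assertion with $n$ in place of $T$. The definition of $h$ shows that $T\le n+|\operatorname{tr}G_\rho|\le C(n+|h|)$. Hence $|\rho-\rho_0|T\le C|h|$. ∎

**Lemma 4.** *There is a random seminorm $N$ on matrices such that $EN(M)^2\le C\|M\|_F^2$ for non-random $M$, and $\|\zeta(M)\|\le O_p(1)N(M)$ uniformly in $M$, $\xi$ and $\rho$. If $\eta_n\to0$, then*

$$\sup N\Big(\sum_jc_j\Pi_j\Big)=o_p(1),$$

*where the supremum is over $c_1\ge\dots\ge c_n$ with $\sum|c_j|\le2$ and $\max|c_j|\le\eta_n$.*

**Proof.** Let $M^\flat$ be lower triangular, with entries $m_{ii}$ on the diagonal and $m_{ij}+m_{ji}$ below it. Then $\zeta(M)=r\circ M^\flat r-\sigma^2(m_{ii})_i$. By (3), $r$ is a combination, with $O_p(1)$ coefficients, of $u$, $Wu$, $\iota$ and the columns of $n^{-1/2}Z$ and $n^{-1/2}WZ$. For $y,y'$ in this list, (2) and the Cauchy–Schwarz inequality give

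$$E\|y\circ My'\|^2\le C\|M\|_F^2. \tag{6}$$

So $N(M)=\|M\|_F+\sum_{y,y'}\|y\circ M^\flat y'\|$ has the first two properties.

Let $P_m=\Pi_1+\dots+\Pi_m$. As in the classical proof of the strong law, compare $m$ with the largest square $l^2\le m$. We have $EN(P_{l^2})^2\le Cl^2$ and $EN(P_m-P_{l^2})^2\le C\sqrt m$. Therefore

$$E\max_{m\ge l_0^2}\frac{N(P_m)^2}{m^2}\le C\sum_{l\ge l_0}l^{-2}+C\sum_{m\ge l_0^2}m^{-3/2}\le\frac C{l_0}.$$

For the positive parts, with $c_{n+1}^+=0$, summation by parts gives $\sum c_j^+\Pi_j=\sum_m(c_m^+-c_{m+1}^+)P_m$. Hence

$$N\Big(\sum c_j^+\Pi_j\Big)\le\eta_n\max_{m<l_0^2}N(P_m)+2\max_{m\ge l_0^2}\frac{N(P_m)}m .$$

Let $n\to\infty$ and then $l_0\to\infty$. The negative parts are treated by reversing the order of the $\Pi_j$. ∎

Let $L$ be strictly lower triangular with $L_{ij}=(\pi_i+\pi_j)/2$ for $j<i$. Put

$$a=L\iota-\iota/2=n^{-1/2}\psi,\qquad U=\xi^\top(e\circ\iota),\qquad V=\xi^\top(e\circ a),$$

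$$H(\xi,\rho)=t\,\iota^\top r+\xi^\top\zeta(\Pi_1).$$

Let $\chi=1$ if there is an intercept, and $\chi=0$ otherwise.

**Lemma 5.** *Under A1 to A3, for $1-n^{-3/4}\le\rho\le1$,*

$$H=2\xi^\top(e\circ Le)-2\chi(U+\iota^\top e)V+o_p(1). \tag{7}$$

**Proof.** We have $\zeta(\Pi_1)=\pi\circ(r\circ r-\sigma^2\mathbf 1)+2r\circ Lr$, and the first term has norm $O_p(n^{-1/2})$. Write $r=e+t\iota+q$, where

$$q=(1-\rho)W(u+n^{-1/2}Z\delta)+n^{-1/2}(I-W)Z\delta .$$

The first part of $q$ has norm $O_p(n^{-1/4})$, and the rows of $L$ have norm $O(n^{-1/2})$. Applying A3(ii) to the second part, we obtain $\|Lq\|_\infty=o_p(n^{-1/2})$ and $\iota^\top q=o_p(1)$. Also $\|r\|=O_p(\sqrt n)$, $\|r-e\|_\infty=o_p(1)$ and $\|Le\|+\|L\iota\|=O_p(1)$. Consequently

$$\xi^\top\zeta(\Pi_1)=2\xi^\top(e\circ Le)+t(2V+U)+o_p(1).$$

This proves (7) if $\chi=0$. If $\chi=1$, then (4) gives $\iota^\top r=-\xi^\top(r\circ\iota)=-U+o_p(1)$. Hence $t=-U-\iota^\top e+o_p(1)$, and (7) follows. ∎

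As $\rho\uparrow1$ with $n$ fixed, $(1-\rho)G_\rho\to\Pi_1$. At $\rho=1$ we have $\pi^\top r=t/\sqrt n$, because $\pi^\top(I-W)=0$. So $(1-\rho)F$ extends continuously to $\Xi\times[0,1]$, with boundary value

$$F_1(\xi)=H(\xi,1)-\sigma^2=H(\xi,1)-s^2+o_p(1). \tag{8}$$

**Lemma 6.** *Outside an event of probability tending to zero, $\mathcal E_n(z)$ occurs if $\max_\Xi F_1>0$ and fails if $\max_\Xi F_1<0$.*

**Proof.** The second claim follows from uniform continuity. For the first, suppose $F_1(\xi)>0$. At $\xi=0$, either $t=0$ or $\iota^\top r=0$, so $F_1(0)=-\sigma^2<0$. For all $\rho$ near $1$, $F(\cdot,\rho)$ therefore has a zero on the segment from $0$ to $\xi$.

It remains to prove infinite volume when there is an intercept. The function $F_1$ has a zero $\xi^*$ inside that segment, and $\Phi(\xi^*)<z$ by convexity. Now regard $(t,\delta,\sigma^2)$ as free parameters. Let $\bar\omega_i$ consist of $r_i$ times the $i$-th row of $Q_\rho$, together with $(1-\rho)\zeta_i(G_\rho)$ and $r_i^2-\sigma^2$. This is a coordinatewise rescaling of $\omega_i$, and it is continuous up to $\rho=1$.

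We claim that, for large $n$, almost surely the $\bar\omega_i$ span $\mathbb R^{k+2}$ at $\rho=1$ for every $(t,\delta,\sigma^2)$. Otherwise there is $(\alpha,\alpha',\alpha'')\ne0$ such that, for all $i$,

$$(\alpha\pi_i+\alpha')(r_i^2-\sigma^2)+r_i\Big\{\alpha\sum_{j<i}(\pi_i+\pi_j)r_j+(Q_1\alpha'')_i\Big\}=0 .$$

Fix the coefficients and $\sigma^2$. The solutions $r$ form a set of codimension at least $cn$, as the following three cases show.

- If $\alpha=\alpha'=0$, then $Q_1\alpha''$ has at least $cn$ nonzero entries, by A3(i) and the boundedness of $Z$. The corresponding $r_i$ vanish.
- If $\alpha=0\ne\alpha'$, each $r_i$ has at most two possible values.
- If $\alpha\ne0$, equation $i$ leaves at most two values for $r_i$ given its predecessors, unless the braces vanish. In that case $r_{i-1}$ is determined by its predecessors. So each pair $(r_{i-1},r_i)$ with $i$ even contributes at most one dimension.

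Letting the coefficients and $(t,\delta,\sigma^2)$ vary, we find that $e$ lies in a fixed semialgebraic set of dimension at most $n-cn+2k+3<n-1$. But $e$ has a density on the hyperplane $\pi^\perp$. This proves the claim.

At the parameter value belonging to $(\xi^*,1)$ we have $\sum(1+\xi_i^*)\bar\omega_i=0$, so the vectors $(1,\bar\omega_i)$ span $\mathbb R^{k+3}$. The linear constraints on the weights thus have full row rank. For all nearby parameters they have a solution near $\xi^*$, and that solution lies in $\Xi$.

Hence $\mathcal C_n(z)$ contains all points with $(t,\delta,\sigma^2)$ in a fixed open box and $\rho$ in some interval $(\rho_*,1)$. Since $|d\beta_1|=|dt|/\{\sqrt n(1-\rho)\}$, their volume is a positive multiple of $\int_{\rho_*}^1(1-\rho)^{-1}d\rho=\infty$. ∎

**Lemma 7.** *Let $K=L(I-W)$. Its entries are $O(1/n)$, and $\|K\|_F\to0$ if and only if $\kappa_n\to0$. The $j$-th largest singular values of $L$ and $K$ are at most $C/j$. If $o(n)$ edges join units of unequal degree, then $\iota^\top e=o_p(1)$.*

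**Proof.** Let $m^-$ and $m^+$ be the smallest and largest numbers among $m$ and its neighbours. Put

$$\nu_m=1-\sum_jw_{jm}=\sum_{j\sim m}(1/d_m-1/d_j).$$

The entries $2K_{im}=\sum_{j<i}(\pi_i+\pi_j)(1_{\{j=m\}}-w_{jm})$ are $O(1/n)$. They vanish for $i\le m^-$, are at most $-c/n$ for $m^-<i\le m$, and equal $\pi_i\nu_m$ for $i>m^+$. This gives $\|K\|_F^2\le C\kappa_n$.

Conversely, let $\|K\|_F\to0$. Then $\sum_{i\sim j}|i-j|\le\Delta\sum_m(m-m^-)=o(n^2)$. Nonzero $\nu_m$ satisfy $|\nu_m|\ge1/\Delta!$, so also $\sum_{\nu_m\ne0}(n-m^+)=o(n^2)$. Each value of $m^+$ occurs at most $\Delta+1$ times, and therefore only $o(n)$ of the $\nu_m$ are nonzero. The identity

$$\sum_m\nu_m/d_m=\sum_{i\sim j}(1/d_i-1/d_j)^2$$

now shows that $\kappa_n\to0$.

Let $J$ be the strictly lower triangular matrix of ones. Its nonzero block is the inverse of a first-difference matrix, whose $j$-th smallest singular value has order $j/n$. Since $2L=\operatorname{diag}(\pi)J+J\operatorname{diag}(\pi)$, the singular value bounds follow. Finally, $E(\iota^\top e)^2\le Cn^{-1}\sum\nu_m^2$. ∎

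**Proof of Theorem 1.** If $|\rho|\le1-R_n/n$, then $\max_j|\gamma_j|/T\le1/R_n$. Lemma 4 and (5) give $F=h+o_p(T)$. By Lemma 3, all zeros in this range satisfy $\rho-\rho_0=o_p(1)$.

On a compact interval $\mathcal I\subset(-1,1)$ with $\rho_0$ in its interior, $T=O(n)$. As $dG_\rho/d\rho=G_\rho^2$,

$$\sup_{\mathcal I}N(G_\rho)\le N(G_{\rho_0})+\int_{\mathcal I}N(G_\rho^2)\,d\rho=O_p(\sqrt n).$$

Thus $F=h+O_p(\sqrt n)$ there, and Lemma 3 gives $\rho-\rho_0=O_p(n^{-1/2})$. Lemma 2 gives the same rate for $\beta$ and $\sigma^2$, because $s^2(\cdot)$ is uniformly Lipschitz and $s^2(\rho_0)=\sigma_0^2$. ∎

**Proof of Theorem 2.** Write $\langle f,g\rangle=\sum v_if_ig_i$ and $|f|_v^2=\langle f,f\rangle$. Call a non-random vector *flat* if its entries are uniformly $O(n^{-1/2})$. For flat $f$ and $g$, (2) shows that $e\circ f$ satisfies all the conditions on $y$ in Lemma 1, and that

$$(e\circ f)^\top(e\circ g)=s^2\langle f,g\rangle+o_p(1). \tag{9}$$

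The vectors $\iota$ and $a$ are flat, and $|\iota|_v=1$. Since $\psi_i\le-1/4$ for $i\le n/(4\Delta)$, we have $|a|_v\ge c$. When there is an intercept, $\tau_n=|a|_v-\langle a,\iota\rangle$, and the flat vector $f_0=\iota-a/|a|_v$ satisfies

$$|f_0|_v^2=2\tau_n/|a|_v,\qquad\langle f_0,\iota\rangle=\tau_n/|a|_v,\qquad\langle f_0,a\rangle=-\tau_n. \tag{10}$$

*Part (i).* Choose $z'<z$ with $\liminf z'\tau_n>1$, and put $\xi=\sqrt{z'}\,(e\circ f_0)^\circ/(s|f_0|_v)$. By Lemma 1, both $\xi$ and $-\xi$ lie in $\Xi$ with probability tending to one. By (9) and (10), $-2UV=z's^2\tau_n+o_p(1)$. The other explicit terms in (7) are odd in $\xi$. Hence (8) gives

$$\tfrac12\{F_1(\xi)+F_1(-\xi)\}=s^2(z'\tau_n-1)+o_p(1),$$

and Lemma 6 applies.

*Part (ii).* By Lemma 7 we may pass to a subsequence on which $\|K\|_F\ge c$. Since $\|K\|_F^2\le\sum_j\min(\|K\|,C/j)^2\le C\|K\|$, also $\|K\|\ge c$. A leading left singular vector $g_0$ of $K$ has the form $Ky/\|K\|$ with $\|y\|=1$, so it is flat.

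Fix $0<\eta<1/(4\Delta)$. Add a constant to the first $\lfloor\eta n\rfloor$ entries of $g_0$ to obtain $g$ with $g^\top a=0$. The constant is at most $C/(\eta\sqrt n)$ in absolute value. The first $\lfloor\eta n\rfloor$ rows of $K$ have norm at most $C\sqrt{\eta/n}$, so $\|K^\top(g-g_0)\|\le C\sqrt\eta$. For small fixed $\eta$, therefore, $g$ is flat and $\|K^\top g\|\ge c$.

Put $f_i=g_i/v_i$ and $\xi=x(e\circ f)^\circ$. Here $x>0$ is fixed and so small that $P(\xi\in\Xi)\to1$. By (9), $V=o_p(1)$. Also $\|e\circ Le\|=O_p(1)$ by (6). With $w_i=f_i(e_i^2-Ee_i^2)$, we get

$$\xi^\top(e\circ Le)=xs^2g^\top Le+x\,w^\top Le+o_p(1).$$

For every non-random unit vector $y$, (2) gives $E(y^\top w)^2\le C/n$ and $E(y^\top e)^2\le C$. The singular value decomposition of $L$ then yields $E|w^\top Le|\le Cn^{-1/2}\log n$. Hence

$$F_1(\xi)=s^2(2x\,g^\top Le-1)+o_p(1).$$

Now $g^\top Le=g^\top KA_{\rho_0}^{-1}\varepsilon$ has mean zero and variance in $[c,C]$. Its coefficient vector is flat, because $K^\top g$ is flat and $(A_{\rho_0}^{-1})^\top=\Lambda A_{\rho_0}^{-1}\Lambda^{-1}$ has bounded absolute row sums. By Lyapunov's theorem, $P(g^\top Le>1/x)$ stays bounded away from zero. Lemma 6 completes this part.

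*Part (iii).* By Theorem 1 it suffices to exclude zeros of $F$ with $|\rho|\ge\rho_1=1-n^{-3/4}$.

First let $\rho\ge\rho_1$. For $j\ge2$, the ratio $(1-\rho\lambda_2)/(1-\rho\lambda_j)$ is nonincreasing in $\rho$. So by A4,

$$\max_{j\ge2}\frac{|\gamma_j|}T\le\frac1{(1-\rho\lambda_2)T}\le\Big\{\sum_{j\ge2}\frac{1-\lambda_2}{1-\lambda_j}\Big\}^{-1}\to0 .$$

Apply Lemma 4 to the coefficients $(\gamma_2,\gamma_2,\gamma_3,\dots,\gamma_n)/T$, and use $N(\Pi_1)=O_p(1)$. This gives $\|\zeta(G_\rho)-\gamma_1\zeta(\Pi_1)\|=o_p(T)$. By (5),

$$F=h+\gamma_1H+o_p(T). \tag{11}$$

By Lemma 7 and (6), $\|e\circ Le\|=\|e\circ Ku\|=o_p(1)$ and $\iota^\top e=o_p(1)$. With an intercept, Lemma 1, (9) and (10) give

$$-2UV\le\tfrac12|a|_v\big(U-V/|a|_v\big)^2=\tfrac12|a|_v\{\xi^\top(e\circ f_0)\}^2\le zs^2\tau_n+o_p(1).$$

So, with or without an intercept, (7) gives $H\le zs^2\tau_n+o_p(1)$.

Next we compare $s^2\gamma_1$ with $h$. Each $\gamma_j$ is nondecreasing in $\rho$, and so is $T$ on $[0,1)$. Also $h(\rho_1)\le0$ by Lemma 3. Hence

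$$h(\rho)\le h(\rho)-h(\rho_1)=-s^2(\operatorname{tr}G_\rho-\operatorname{tr}G_{\rho_1})+o(T)\le-s^2(\gamma_1-n^{3/4})+o(T).$$

That is, $s^2\gamma_1\le-h+o(T)$. Since $\gamma_1\le T$, (11) and Lemma 3 now give

$$F\le(1-z\tau_n)h+o_p(T)\le-cT+o_p(T).$$

With probability tending to one there is thus no zero with $\rho\ge\rho_1$.

Now let $\rho\le-\rho_1$. Here $h\ge cT$ and $0<\gamma_1\le1$, so by (5) it suffices to show that $\|\zeta(G_\rho)\|=o_p(T)$. If $n(1+\lambda_n)\to\infty$, this follows from Lemma 4, since $|\gamma_j|\le(1+\lambda_n)^{-1}$.

If the graph is bipartite, let $S$ be the diagonal matrix of signs of its two classes. Then $SWS=-W$ and $\Pi_n=S\Pi_1S$. The spectrum is symmetric, so the argument leading to (11) gives $\|\zeta(G_\rho)-\gamma_n\zeta(\Pi_n)\|=o_p(T)$. Also $\|\zeta(\Pi_n)-2r\circ SLSr\|=o_p(1)$. By (3),

$$r=(I+W)y+q,\qquad y=u+n^{-1/2}Z\delta+t\iota/2,\qquad\|q\|=O_p(n^{-1/4}).$$

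Since $SLS(I+W)=SKS$, (6) gives

$$\|r\circ SLSr\|\le O_p(\|K\|_F)+Cn^{-1/2}\|r\|\,\|q\|=o_p(1).$$

As $|\gamma_n|\le T$, the proof is complete. ∎

**Proof of Theorem 3.** Suppose that numbers $x_i$ with $n^{-1}\sum x_i^2=O_p(1)$ are attached to the units, independently of the numbering. The variance formula for sampling without replacement, applied on a finite grid of indices, and the Cauchy–Schwarz inequality between grid points give

$$\max_i\Big|\sum_{j\le i}x_j-i\bar x\Big|=o_p(n). \tag{12}$$

Since $\sum\tilde z_j=o(n)$ and $\sum d_j\tilde z_j=0$, A3(ii) holds in probability. By passing to almost surely convergent subsequences and conditioning on the numbering, we may use Lemma 5 and Theorem 2.

*Part (i).* Put $x_i=(1+n\pi_i)/2$ and $\mu=n^{-1}\sum v_ix_i$. By (12), $\psi_i=(i/n)x_i-1/2+o_p(1)$ uniformly in $i$. Apply (12) to $v_i$, $v_ix_i$ and $v_ix_i^2$, and sum by parts. As $n^{-1}\sum v_ix_i^2\ge\mu^2$, we obtain

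$$\frac1n\sum v_i\psi_i=\frac{\mu-1}2+o_p(1),\qquad\frac1n\sum v_i\psi_i^2\ge\frac{\mu^2}3-\frac\mu2+\frac14+o_p(1).$$

The last polynomial equals $(\mu/2-1/4)^2+(\mu-3/2)^2/12$. Hence $\tau_n\ge1/4-o_p(1)$, and Theorem 2(i) applies for $z>4$.

*Part (ii).* The assumption on the degrees gives $\|L-J/n\|_F\to0$. Put $y_i=n^{-1}e_i\sum_{j<i}e_j$. By (6), $\|y-e\circ Le\|=o_p(1)$. So (7) and (8) give

$$F_1(\xi)=2\xi^\top y-s^2+o_p(1).$$

The variables $e_i/(s\sqrt n)$ are exchangeable. By (2) and Lemma 7 they meet the conditions of Billingsley's theorem, so their partial sum process converges to $B$. By (12), $(ns^2)^{-1}\sum_{i\le nx}e_i^2\to x$ in probability, uniformly in $x\in[0,1]$. Therefore

$$\|y\|^2/s^4\ \xrightarrow{d}\ \int_0^1B(x)^2dx,\qquad\|y\|_\infty=o_p(1).$$

Also $\mathbf 1^\top y=\{(\sum e_i)^2-\sum e_i^2\}/(2n)=O_p(1)$. Applying Lemma 1 to multiples of $y$ gives $\max_\Xi\xi^\top y=\sqrt z\,\|y\|+o_p(1)$. Consequently

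$$s^{-2}\max_\Xi F_1\ \xrightarrow{d}\ 2\Big\{z\int_0^1B(x)^2dx\Big\}^{1/2}-1 .$$

The limit has no atom at zero, and Lemma 6 gives the result. ∎
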